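# Infinite Retractions in Chance and Their Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly and Mayo-Wilson proposed ranking consistent causal discovery methods by their total retractions in chance. We ask whether that total is finite for the methods it is meant to rank. Call a method *tame* if it applies a fixed formula to the sufficient statistics, as PC and GES do. We prove that for linear Gaussian networks every tame method has a finite worst-case total, whereas for discrete Bayes networks *no* consistent tame method does, although other consistent methods do. We then locate the individual distributions on two binary variables at which penalized likelihood has an infinite total. Let the penalty be $\gamma$ times that of BIC. If $\gamma>1$, there are none. If $\gamma=1$, there is exactly one: two independent fair coins. If $0<\gamma<1$, they form a comeagre set of pairs of independent coins, of Hausdorff dimension exactly $\frac32(1-\gamma)$. The same trichotomy governs retractions of a true causal arrow by PC, CPC and GES.

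## 1 Introduction

The causal flipping theorem (Kelly and Mayo-Wilson 2010) says that a consistent method can be forced to reverse a causal arrow repeatedly as data accumulate. Its authors conclude that methods should be judged by how little they retract. Their measure adds up all decreases in the chance of each answer, from each sample size to the next. They bound this total from below, by an argument that treats linear Gaussian and discrete networks alike, and they compare four algorithms on a Gaussian example.

Such comparisons presuppose that the totals are finite. In this paper we examine that presupposition, and find that it separates the two kinds of network. For Gaussian networks it holds for every method given by a formula. For discrete networks the worst-case total is infinite for every consistent method given by a formula, however its thresholds are tuned. The total can even be infinite at a single distribution. If two independent fair coins $X$ and $Z$ faithfully cause a binary variable $Y$, then GES with the BIC score converges to the true conclusion $X\to Y$, yet accumulates asymptotically about $0.207\log N$ retractions in chance by sample size $N$. If either coin is biased, the total is finite.

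The source of the effect is familiar. Probabilities for lattice statistics contain a saw-tooth term (Esseen 1945, Yarnold 1972), which makes power and coverage oscillate with sample size (Chernick and Liu 2002, Brown et al. 2002). Poisson summation is the classical tool for such terms (Hlawka 1950), and lattice remainders are known to distinguish rational from irrational parameters (Bentkus and Götze 1999). In learning theory, methods have been designed to minimize mind changes (Schulte et al. 2007) or to keep drops in the chance of a correct answer small (Genin and Kelly 2017). As far as we know, none of this work asks whether the oscillations of standard methods are summable. The answer does not follow from the binomial case. An independence test has a curved boundary, which cancels most of the saw-tooth, and what survives depends on how well the margins can be approximated by fractions.

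## 2 Retractions and Tame Methods

Fix a finite set of variables that includes $X$ and $Y$. The possible truths are either the Gaussian distributions or the multinomial distributions (with at least two values per variable) that are faithful to some DAG. The question $\Theta_{X,Y}$ has four answers: $X\to Y$ is essential, $X\leftarrow Y$ is essential, the edge is present but unoriented, and the edge is absent. A **method** $M$ maps i.i.d. samples to answers. It is **consistent** if, at each possible truth $p$, its chance of answering correctly tends to 1. Its **total retractions in chance** are

$$r(M,p)=\sum_{n}\sum_{\mathbf T}\max\{0,\;p^n(M=\mathbf T)-p^{n+1}(M=\mathbf T)\},\qquad r(M)=\sup_p r(M,p).$$

The inner sum is the total variation distance between the laws of consecutive answers. Two facts follow.

- If $P_n$ is the chance of some fixed set of answers, then $r(M,p)\ge\sum_n|P_{n+1}-P_n|$. Equality holds when $M$ uses only two answers and the set contains one of them.
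- Under any coupling of the answers at different sample sizes, $r(M,p)$ is at most the expected number of changes of answer.

To say what a formula is, fix an o-minimal structure on the real field that includes $\exp$, and call its sets and functions **definable**. O-minimality means that every definable subset of the line is a finite union of points and intervals. One such structure contains everything built by arithmetic, comparison, composition and inversion from $\exp$, the gamma function on $(0,\infty)$, and the normal and chi-square distribution functions (van den Dries and Speissegger 2000, Speissegger 1999). We use three standard facts (van den Dries 1998, chapters 3 and 7):

- Definable functions of one variable are piecewise monotone.
- In a definable family of subsets of the line, the number of connected components is bounded.
- Finitely many definable sets and functions admit a common decomposition into cylindrical $C^2$ cells, on each of which the functions are $C^2$.

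A method is **tame** if its answer is a definable function of the cell counts (discrete case), or of the sample size, mean and covariance matrix (Gaussian case). On a fixed variable set, GES with BIC is tame. So are PC, CPC and FCI with Fisher's $z$, $\chi^2$ or $G^2$ tests, at any definable sequence of significance levels.

Discreteness by itself does not force an infinite total.

**Proposition 1.** *For discrete networks, some consistent method has $r(M)<\infty$.*

**Proof:** Each conditional independence constraint says that certain polynomials $F$ in the cell probabilities vanish. At sample size $n$, use only the first $m$ observations, where $m$ is the largest power of 16 not exceeding $n$. Declare $F$ nonzero if $|F(\hat p_m)|>m^{-1/4}$. Return the answer implied by the resulting pattern, or a fixed answer if no DAG has that pattern.

For at most three values of $m$ is $|F(p)|$ within a factor of two of $m^{-1/4}$. For the others, by Chebyshev's inequality, the verdict differs from the truth value of $|F(p)|>m^{-1/4}$ with chance $O(m^{-1/2})$, uniformly in $p$. That truth value changes at most once and eventually gives the correct verdict. So $M$ is consistent and its expected number of changes is bounded. ⊣

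## 3 Gaussian Networks

**Theorem 1.** *For linear Gaussian networks, every tame method has $r(M)<\infty$.*

**Proof:** Let there be $d$ variables, with mean $\mu$ and covariance $LL^\top$. By Bartlett's decomposition (Muirhead 1982), for $n>d$ the sample mean and scatter matrix are jointly distributed as
$$\mu+LZ_0/\sqrt n\qquad\text{and}\qquad LTT^\top L^\top .$$
Here $T$ is lower triangular, $T_{ii}^2$ is $\chi^2_{n-i}$, the entries of $Z_0$ and the subdiagonal entries of $T$ are standard normal, and all are independent.

Write $T_{ii}^2=2\alpha e^{Z_i/\sqrt\alpha}$, where $\alpha=(n-i)/2$. The density of $Z_i$ is proportional to $e^{-V_\alpha(z)}$, where $V_\alpha(z)=\alpha(e^y-1-y)$ and $y=z/\sqrt\alpha$. We have
$$\partial_\alpha V_\alpha=e^y-1-y-\tfrac y2(e^y-1)=O(|y|^3e^{|y|}).$$
Moreover, $V_\alpha(z)\ge c\min(z^2,\sqrt\alpha|z|)$ for an absolute $c>0$, and $V_\alpha(z)\le z^2$ when $|z|\le1\le\alpha$. So for large $\alpha$, the $\alpha$-derivative of the density has $L^1$ norm at most $2E|\partial_\alpha V_\alpha|=O(\alpha^{-3/2})$.

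Let $Z^{(n)}$ collect $Z_0$, the $Z_i$ and the subdiagonal entries of $T$. The laws of $Z^{(n)}$ and $Z^{(n+1)}$ are at total variation distance $O(n^{-3/2})$. Chaining maximal couplings, we may arrange that the number $J$ of changes in the sequence $Z^{(n)}$ has finite mean. The construction does not involve $\mu$ or $L$.

The answer is a definable function of $(n,Z^{(n)},\mu,L)$. With the last three arguments fixed, it changes at most $k$ times as $n$ grows, where $k$ does not depend on those arguments. Hence $r(M,p)\le d+1+(k+1)(EJ+1)$. ⊣

## 4 Crossing a Threshold

Now let $X$ and $Y$ be binary. Write their distribution as $p=(a,b,w)$, the chances of $X=1$, of $Y=1$, and of both. Let $R,C,K$ be the corresponding counts in $n$ observations. Put
$$x=(a,b),\qquad \sigma_1^2=a(1-a),\qquad\sigma_2^2=b(1-b),\qquad s=s(x)=\sigma_1\sigma_2,$$
$$\xi=\frac{R-na}{\sqrt n},\qquad\eta=\frac{C-nb}{\sqrt n},\qquad W(R,C)=\frac{\varphi_{\sigma_1}(\xi)\varphi_{\sigma_2}(\eta)}n,\qquad\delta=\frac{\log n}{\sqrt n},$$
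where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. The **bulk** consists of the integer pairs $(R,C)$ with $|\xi|,|\eta|\le\log n$. By Hoeffding's inequality, its complement has chance $O(e^{-\log^2n})$.

Vectors carry the maximum norm. Implied constants, and positive constants written $c$, are uniform for $x$ in compact subsets of $(0,1)^2$. The **denominator** of a rational point is the least common denominator of its coordinates.

For empirical tables $\hat p$ in a compact subset of the open simplex, Stirling's formula gives
$$p^n(R,C,K)=(2\pi n)^{-3/2}\Big(\prod_{i,j}\hat p_{ij}\Big)^{-1/2}e^{-nD(\hat p\|p)}\,(1+O(1/n)),\tag{1}$$
where $D$ is relative entropy.

Write $e(t)=e^{2\pi it}$. For independent centered normal variables $\xi',\eta'$ with variances $\sigma_1^2,\sigma_2^2$, and for $\omega\in\mathbb R^2$, integrating first in $\xi'$ and then in $\eta'$ gives
$$J_k(\omega):=E\,e\big(k(\xi'\eta'+\omega_1\xi'+\omega_2\eta')\big)=\frac{1}{\sqrt{1+\kappa^2s^2}}\exp\left(-\frac{\kappa^2(\sigma_1^2\omega_1^2+\sigma_2^2\omega_2^2)+2i\kappa^3s^2\omega_1\omega_2}{2(1+\kappa^2s^2)}\right),$$
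where $\kappa=2\pi k$. Define the **ripple** with denominator $q$ and offset $\omega$ by
$$S(\tau)=-\sum_{k\ge1,\ q\mid k}\frac{\operatorname{Im}\big(e(k\tau)J_k(\omega)\big)}{\pi k}.$$
It has period $1/q$, and
$$J_k(\omega)=O\big(k^{-1}e^{-c|\omega|^2}\big),\qquad S=O\big(q^{-2}e^{-c|\omega|^2}\big).\tag{2}$$
Its Fourier coefficients are $O(k^{-2})$, so it has modulus of continuity $O(\beta\log(1/\beta))$.

Let $\Lambda(\phi)=\sum_{m\ge1}m^{-2}\sin2\pi m\phi$ be Clausen's function, and let $G(\omega)=\exp(-\omega_1^2/2\sigma_2^2-\omega_2^2/2\sigma_1^2)$. For bounded $\omega$, the formula for $J_k$ gives
$$S(\tau)=-\frac{G(\omega)}{2\pi^2sq^2}\big\{\Lambda(q\tau-q\omega_1\omega_2)+O(1/q)\big\}.\tag{3}$$

Both remaining theorems rest on the next proposition. It says that one more observation changes the chance of exceeding a threshold by an increment of a single ripple, namely that of the simplest fraction near the threshold's slope.

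**Proposition 2.** *Let $x_0=(a_0,b_0)\in(0,1)^2$ be rational with denominator $q$, and put $g_0=(b_0,a_0)$. Let $H,H'$ be real functions of $(R,C)$. Let $f>0$, $\alpha\in\mathbb R$, $g\in\mathbb R^2$ and $\delta\le\beta\le1/10$, with $n$ large. Suppose that:*

*(a) $|p-(a_0,b_0,a_0b_0)|\le\beta$;*

*(b) $|g-g_0|\le3\delta$, and no rational point with denominator below $q$ lies within $\delta$ of $g$;*

*(c) outside a set of $W$-weight at most $\beta$, the function $H$ is within $\beta$ of*
$$Q=\alpha+g\cdot(R-na,\,C-nb)+\xi\eta;$$

*(d) on the bulk, for $i,j\in\{0,1\}$, the difference $H'(R+i,C+j)-H(R,C)$ is within $\beta$ of $ib_0+ja_0-a_0b_0$;*

*(e) $\sum_{\rm bulk}|p^n(R,C,\lfloor H\rfloor+l)-fW(R,C)|\le\beta f$ for all integers $|l|\le3$.*

*Let $S$ be the ripple with denominator $q$ and offset $\omega=\sqrt n(g-g_0)$, and let $\tau=\alpha-ng_0\cdot x$. Then*
$$p^{n+1}(K>H')-p^n(K>H)=f\Big\{S(\tau-a_0b_0)-S(\tau)+O\big(\beta\log\tfrac1\beta\big)\Big\}+O(e^{-\log^2n}).$$
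*The same holds with $\ge$ in place of $>$.*

**Proof:** The version with $\ge$ is obtained by lowering $H$ and $H'$ by a sufficiently small amount, so consider $>$.

*Reduction to a saw-tooth sum.* Fix $(R,C)$ in the bulk and let the new observation be $(i,j)$. Write $H'$ for $H'(R+i,C+j)$. The two events differ at the integers $K$ between $H$ and $H'-ij$. These lie within 2 of $\lfloor H\rfloor$, and their signed number is
$$\lfloor H\rfloor-\lfloor H'\rfloor+ij=(H-H'+ij)+\psi(H')-\psi(H),$$
where $\psi(t)=t-\lfloor t\rfloor-\frac12$. By (e), we may give each of them chance $fW(R,C)$, at total cost $O(\beta f)$. By (a) and (d), the first term on the right has mean $O(\beta)$ over $(i,j)$.

It therefore suffices to prove that if $|\tilde H-Q|\le2\beta$ outside a set of weight $O(\beta)$, then
$$\sum W\psi(\tilde H)=S(\tau)+O\big(\beta\log\tfrac1\beta\big),\tag{4}$$
uniformly in $\alpha$. For (4) applies to $H$, and it applies to $H'$ with $\alpha$ increased by $ib_0+ja_0-a_0b_0$; and $ib_0+ja_0$ is a period of $S$.

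*Smoothing.* The function $\psi(t)-t$ is non-increasing. So for $y\in[2\beta,3\beta]$, outside the exceptional set,
$$\psi(Q+y)-5\beta\le\psi(\tilde H)\le\psi(Q-y)+5\beta .$$
The Fourier series of $\psi$ is $-\sum_{k\ge1}(\pi k)^{-1}\sin2\pi kt$. Averaging over $y$ makes it absolutely convergent, with coefficients $O(\min(k^{-1},\sqrt n\,k^{-2}))$.

By Poisson summation, $\sum W=1+O(e^{-cn})$, and for $k\ge1$,
$$\sum W\,e(kQ)=\sum_{\nu\in\mathbb Z^2}e(k\alpha-n\nu\cdot x)\,J_k\big(\sqrt n(g-\nu/k)\big).\tag{5}$$
The terms with $\nu=kg_0$ contribute the average of $S(\tau\pm y)$ over $y$, which is $S(\tau)+O(\beta\log\frac1\beta)$. We show that the other terms contribute $O(n^{-1/2}\log^2n)$. That suffices, because $\beta\ge\delta$.

*High frequencies.* Let $k>\sqrt n$. By (2), the terms of (5) have absolute sum $O(k/n)$. The left side of (5) and the term $\nu=kg_0$ are also $O(1)$. So the other terms contribute
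$$O\Big(\sum_{k>\sqrt n}\sqrt n\,k^{-2}\min(1,k/n)\Big)=O(n^{-1/2}\log n).$$

*Low frequencies.* Let $k\le\sqrt n$. By (2), the terms with $|g-\nu/k|>\delta$ contribute $O(e^{-c\log^2n})$. By (b), the remaining terms satisfy $k\ge q$ and $0<|\nu-kg_0|\le4k\delta$.

The vector $\nu-kg_0$ belongs to the lattice $\mathbb Z^2+\mathbb Zg_0$, which has covolume $1/q$ and no nonzero vector shorter than $1/q$. Such a lattice has $O(qt+qt^2)$ nonzero vectors of length at most $t$. Each vector determines $k$ modulo $q$. Hence a dyadic block $k_0\le k<2k_0$ with $k_0\ge q$ contains
$$O\big((k_0/q)(qk_0\delta+qk_0^2\delta^2)\big)=O(k_0^2\delta+k_0^3\delta^2)$$
pairs $(k,\nu)$. Each pair contributes $O(k_0^{-2})$. Summing over blocks gives $O(\delta\log n+\sqrt n\,\delta^2)=O(n^{-1/2}\log^2n)$. ⊣

## 5 Unbounded Retraction Theorem

A consistent method must place a threshold near the independence surface. The next proposition shows that the thresholds of a tame method settle down smoothly. Throughout, $\nabla$ differentiates in the margins $(u,v)$.

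**Proposition 3.** *Let $F(n,u,v)$ be definable and $C^2$ for large real $n$ and $(u,v)$ in a square. On some smaller square, one of the following holds uniformly as $n\to\infty$:*

*(i) $F\to+\infty$ or $F\to-\infty$;*

*(ii) $F$ converges in $C^2$ to a function of $(u,v)$ that vanishes everywhere or nowhere, and $n\partial_nF\to0$ and $n\partial_n\nabla F\to0$.*

**Proof:** By piecewise monotonicity, $F$ has a pointwise limit in $[-\infty,\infty]$. The limit is definable, so on a smaller square it is either constantly $\pm\infty$, or finite, continuous and of constant sign.

Let $N(u,v,\epsilon)$ be the infimum of the times after which $F$ stays within $\epsilon$ of its limit (or beyond $\pm1/\epsilon$, if the limit is infinite). This function is definable. So it is continuous on a cell of the form $0<\epsilon<\epsilon_0(u,v)$ over an open set, with $\epsilon_0$ continuous. On a closed square inside that open set, $N$ is bounded for each small $\epsilon$, and convergence is uniform.

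Apply the same argument to the first and second derivatives of $F$ in $(u,v)$, and to $n\partial_nF$ and $n\partial_n\nabla F$. If $F$ has a finite limit, the mean value theorem excludes infinite limits for its first derivatives, and then for its second. Finally, $n\partial_nF$ and $n\partial_n\nabla F$ have limit zero, because $F$ and $\nabla F$ converge while $\int dn/n$ diverges. ⊣

**Theorem 2** (Unbounded Retraction). *For discrete networks, every consistent tame method for $\Theta_{X,Y}$ has $r(M)=\infty$. For two binary variables, this holds even if only strictly positive distributions are possible.*

**Proof:** Restrict attention to distributions in which $X$ and $Y$ take two values and all other variables are constant. These are faithful, so it suffices to prove the second assertion. Let $A$ be the definable set of sample sizes and tables $(n,u,v,w)$ on which $M$ reports an edge, and let $P_n(p)$ be the chance of that report.

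*Sheets.* Take a cell decomposition compatible with $A$ and the open simplex, with the coordinates in the order $u,v,n,w$. It provides a square $B\subset(0,1)^2$ and finitely many $C^2$ **sheets**
$$h_1(n,u,v)<\dots<h_m(n,u,v),$$
defined on $B$ for all large $n$. The indicator of $A$ is constant on each sheet $w=h_i$ and on each of the bands into which the sheets cut the simplex. Let $\chi_i\in\{-1,0,1\}$ be its value just above sheet $i$ minus its value just below.

Shrink $B$ so that Proposition 3 applies to every $h_i-uv$ and every $\sqrt n(h_i-h_j)$. Sheets that do not converge to $uv$ stay a fixed distance from it. Near the independence surface they affect chances only by exponentially small amounts, so we discard them. Put the remaining sheets $i$ and $j$ in the same **cluster** if $\sqrt n(h_i-h_j)\to0$.

Let $\zeta=(K-nw)/\sqrt n-b\xi-a\eta$. For tables near $p$, equation (1) and Pinsker's inequality give
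$$p^n(R,C,K)=O\big(n^{-3/2}e^{-c(\xi^2+\eta^2+\zeta^2)}\big).\tag{6}$$
Under independence, $X-a$, $Y-b$ and their product are uncorrelated, with variances $\sigma_1^2,\sigma_2^2,s^2$. So if $n\to\infty$ and $p$ tends to a positive product distribution, expanding (1) gives
$$p^n(R,C,K)=n^{-1/2}\varphi_s(\zeta)\,W(R,C)\,(1+o(1)),\tag{7}$$
uniformly for bounded $\xi,\eta,\zeta$.

Some cluster has $\sum\chi_i\ne0$. Otherwise the indicator of $A$ would take a single value near the independence surface, except in slabs containing $o(\sqrt n)$ values of $K$ for each $(R,C)$. By (6) these slabs have vanishing chance. Then $P_n$ would have the same limit at a product distribution and at a nearby dependent one, contrary to consistency. Call such a cluster **distinguished**, and let $h_*$ be one of its sheets.

*Choice of a fraction.* For any phases $\phi_i$, consider
$$\phi\mapsto\sum\chi_i\Lambda(\phi_i+\phi),$$
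with the sum taken over the distinguished cluster. This function is not constant. For $\Lambda$ has a nonzero Fourier coefficient at every nonzero frequency, so constancy would make the atomic measure with masses $\chi_i$ at the points $\phi_i$ a multiple of Lebesgue measure on the circle. That is impossible, since its total mass is nonzero.

By compactness, the oscillation of this function is bounded below uniformly in the phases. By uniform continuity, so is its oscillation over the multiples of $1/q$, once $q$ is large.

Choose a large prime $q$ and a point $x_0=(a_0,b_0)$ with denominator $q$ in the interior of $B$. Let $S_0$ be the ripple at $x_0$ with denominator $q$ and offset zero. As $j$ runs through $0,\dots,q-1$, the number $jqa_0b_0$ runs through all multiples of $1/q$ modulo 1. So by (3), if $q$ is large enough, there is $c_1>0$ such that for all real $\tau_i$,
$$j\mapsto\sum\chi_iS_0(\tau_i-ja_0b_0)\quad\text{has oscillation at least }c_1\text{ on }\{0,\dots,q-1\}.\tag{8}$$

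*Choice of a distribution.* Since $\nabla h_*(N,u,v)\to(v,u)$ in $C^1$, there are points $x_N\to x_0$ with $\nabla h_*(N,x_N)=g_0$. Fix $\ell>0$ and $y\in\mathbb R$, and consider
$$p_{N,y}=\big(x_N,\ h_*(N,x_N)+y/\sqrt N\big),\qquad N\le n\le N+\ell\sqrt N .$$
All limits below are taken as $N\to\infty$, uniformly over this window.

By Proposition 3, $h_*$ and $\nabla h_*$ move by $o(N^{-1/2})$ across the window. Let $d_i\in[-\infty,\infty]$ be the limit of $\sqrt n(h_i-h_*)$ at $x_0$. Then, for bounded $\xi$ and $\eta$, we have $\zeta\to d_i-y$ at the threshold $H_i=nh_i(n,R/n,C/n)$. On the bulk, the derivatives of $H_i$ in $R$, $C$ and $n$ tend to $b_0$, $a_0$ and $-a_0b_0$.

If $d_i$ is infinite, then by (6) the chance of crossing sheet $i$ in one step is $o(n^{-1/2})$. If $d_i$ is finite, Proposition 2 applies with some $\beta=o(1)$ and
$$f=n^{-1/2}\varphi_{s(x_0)}(d_i-y),\qquad\alpha=nh_i(n,x_N),\qquad g=\nabla h_i(n,x_N).$$
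Indeed, (a) is clear, (c) follows from $C^2$ convergence to $uv$, (d) was just checked, and (e) follows from (6) and (7). For (b), recall that $q$ is fixed. The offset $\sqrt n(g-g_0)$ is bounded because $\sqrt n(h_i-h_*)$ converges in $C^1$. In the distinguished cluster, the offset tends to zero.

Up to a constant, the indicator of $A$ is a linear combination of the indicators of $K>H_i$ and $K\ge H_i$, in which the two coefficients for sheet $i$ sum to $\chi_i$. Grouping sheets by cluster, we obtain
$$\sqrt n\,(P_{n+1}-P_n)(p_{N,y})=\sum_{\mathcal C}\varphi_{s(x_0)}(d_{\mathcal C}-y)\,T_{\mathcal C}(n)+o(1).$$
The sum is over clusters with finite $d_{\mathcal C}$, and these numbers are distinct. Each $T_{\mathcal C}(n)$ is a signed sum of ripple increments that does not depend on $y$.

Distinct translates of a normal density are linearly independent. So there are finitely many numbers $y_l$ and $\lambda_l$, independent of $N$ and $\ell$, that isolate the distinguished cluster:
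$$T_*(n)=\sqrt n\sum_l\lambda_l\,(P_{n+1}-P_n)(p_{N,y_l})+o(1).\tag{9}$$

*Summation.* The phases $\tau_i(n)=n(h_i(n,x_N)-g_0\cdot x_N)$ satisfy $\tau_i(n+1)=\tau_i(n)-a_0b_0+o(1)$. So up to $o(1)$, the quantity $T_*(n)$ is the increment of $\sum\chi_iS_0(\tau_i(n))$ from $n$ to $n+1$. By (8), any $q$ consecutive values of $|T_*(n)|$ sum to at least $c_1-o(1)$. Dividing (9) by $\sqrt n$ and summing absolute values over the window gives
$$r(M)\sum_l|\lambda_l|\ \ge\ c_1\ell/q .$$
Since $\ell$ was arbitrary, $r(M)=\infty$. ⊣

## 6 Two Coins

Theorem 2 concerns a supremum. We now ask which individual distributions have infinite totals. For $\gamma>0$, let $M_\gamma$ report an edge between two binary variables exactly when
$$2nI(\hat p)>\gamma\log n,$$
where $I$ is mutual information. This is the $G^2$ test with critical value $\gamma\log n$. It is also maximum likelihood with penalty $\frac\gamma2\log n$ per parameter, so $M_1$ is BIC. Each $M_\gamma$ is tame and consistent.

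At a dependent distribution, the chance of error decays exponentially, so the total is finite. If either variable is constant, no edge is ever reported. So we may identify $\{p:r(M_\gamma,p)=\infty\}$ with a set $\mathbf D_\gamma\subseteq(0,1)^2$ of biases of independent coins.

We use two published results.

- **Mass transference** (Beresnevich and Velani 2006). Let $0<d<2$, and consider a sequence of balls in the plane with radii $r_i\to0$. Suppose that almost every point of a square lies in infinitely many of the concentric balls of radii $r_i^{d/2}$. Then the points lying in infinitely many of the original balls form a set of Hausdorff dimension at least $d$.
- **Fejér's theorem** (Kuipers and Niederreiter 1974). If $F'(t)$ eventually decreases to 0 and $tF'(t)\to\infty$, then $F(n)$ is equidistributed modulo 1.

**Theorem 3** (Two Coins).

*(i) If $\gamma>1$, then $\mathbf D_\gamma$ is empty.*

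*(ii) $\mathbf D_1=\{(\frac12,\frac12)\}$. At that point, the retractions in chance up to sample size $N$ are $(c_*+o(1))\log N$, where*
$$c_*=\frac{16}{\pi^2\sqrt{2\pi}}\sum_{m\ge1\ \rm odd}\frac1{m^2\sqrt{1+\pi^2m^2}}\approx0.207 .$$

*(iii) If $0<\gamma<1$, then $\mathbf D_\gamma$ is comeagre in $(0,1)^2$ and has Hausdorff dimension $\frac32(1-\gamma)$.*

**Proof:** For fixed margins, $I(u,v,w)$ is strictly convex in $w$. It has a double zero at $w=uv$, with second derivative $s(u,v)^{-2}$. So $t=\operatorname{sign}(w-uv)\sqrt{2I}$ is analytic near the independence surface and has an analytic inverse
$$w=h(u,v,t)=uv+t\,s(u,v)+O(t^2).$$
Put $t_n=\sqrt{\gamma\log n/n}$ and $H^\pm=nh(R/n,C/n,\pm t_n)$. On the bulk, $M_\gamma$ reports an edge exactly when $K>H^+$ or $K<H^-$. Let $P_n$ be the chance of that report at $p=(a,b,ab)$.

Let $x_0$ be a rational point of least denominator $q=q_n$ within $2\delta$ of $x$. For large $n$, Proposition 2 applies to each of $H^\pm$, with
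$$\beta=\frac{\log^4n}{\sqrt n},\qquad f=\frac{n^{-(1+\gamma)/2}}{s\sqrt{2\pi}},\qquad\alpha=nh(x,\pm t_n),\qquad g=\nabla h(x,\pm t_n).$$
We check its hypotheses.

- Conditions (a) and (b) hold by the choice of $x_0$, since $g=(b,a)+O(t_n)$ and $t_n=o(\delta)$.
- Condition (c) holds since the Hessian of $h-uv$ is $O(t_n)$.
- Condition (d) holds since, on the bulk, the derivatives of $H^\pm$ in $R,C,n$ are within $O(\delta)$ of $b_0,a_0,-a_0b_0$.
- For (e), use (1) and the identity $D(\hat p\|p)=I(\hat p)+D(R/n\,\|\,a)+D(C/n\,\|\,b)$. On the bulk, with $K=H^\pm+O(1)$, we have $\prod\hat p_{ij}=s^4+O(\delta)$ and
$$nD(\hat p\|p)=\frac\gamma2\log n+\frac{\xi^2}{2\sigma_1^2}+\frac{\eta^2}{2\sigma_2^2}+O(n^{-1/2}\log^3n).$$

Writing $S^\pm$ and $\tau^\pm$ for the two ripples and phases, we conclude that
$$P_{n+1}-P_n=f\sum_\pm\pm\big\{S^\pm(\tau^\pm-a_0b_0)-S^\pm(\tau^\pm)\big\}+O(n^{-1-\gamma/2}\log^5n),\tag{10}$$
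with offsets
$$\omega^\pm=\sqrt n\,(b-b_0,\,a-a_0)\pm\sqrt{\gamma\log n}\;\nabla s(x)+o(1).\tag{11}$$
The error in (10) is summable. So by (2), the total is finite whenever
$$\sum_n n^{-(1+\gamma)/2}\,q_n^{-2}\big(e^{-c|\omega^+|^2}+e^{-c|\omega^-|^2}\big)<\infty.\tag{12}$$
This proves (i).

*Biased coins, $\gamma=1$.* The gradient of $s$ vanishes only at $(\frac12,\frac12)$. Suppose that $x$ is any other point. Call $n$ *resonant* if $\sqrt n|x-x_0|$ is within a factor of two of $\sqrt{\log n}\,|\nabla s(x)|$. For non-resonant $n$, equation (11) gives $|\omega^\pm|\ge c\sqrt{\log n}$, so those terms of (12) are $O(n^{-1-c})$.

For a given rational point $x_0$, resonance confines $n/\log n$ to an interval whose endpoints have ratio 16. So the resonant $n$ that use $x_0$ contribute $O(q^{-2})$ in all. Moreover, $q_n\le\lceil1/(4\delta)\rceil\le1/(2\delta)$. Hence any $x_0$ of denominator $q$ that is ever used lies within $1/q$ of $x$, and there are at most nine such points. Since $\sum q^{-2}$ converges, (12) holds.

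*Fair coins, $\gamma=1$.* Here $x_0=x$, $q=2$, $s=\frac14$ and $\omega^\pm\to0$. By symmetry the two tails have equal chance, and $h(x,t)-\frac14$ is odd in $t$. Hence
$$\tau^+=-\tfrac n4+\tfrac14\sqrt{n\log n}+o(1).$$
Since $J_{2m}(0)=(1+\pi^2m^2)^{-1/2}$, Proposition 2 gives
$$|P_{n+1}-P_n|=\frac{8}{\pi\sqrt{2\pi}\,n}\Big(\big|\Psi\big(\tfrac12\sqrt{n\log n}\big)\big|+o(1)\Big),\qquad\Psi(\phi)=\sum_{m\ge1\ \rm odd}\frac{\sin2\pi m\phi}{m\sqrt{1+\pi^2m^2}} .$$
By Fejér's theorem and partial summation, the sum up to $N$ is asymptotic to $\frac{8}{\pi\sqrt{2\pi}}\big(\int_0^1|\Psi|\big)\log N$.

To evaluate the integral, note that $(1+\pi^2m^2)^{-1/2}=Ee^{-\pi^2m^2Z^2/2}$ for standard normal $Z$. So $\Psi$ is a mixture of solutions of the heat equation on $[0,\frac12]$ with zero boundary values and initial value $\pi/4$. It is therefore non-negative there. Integrating termwise gives $c_*$, which proves (ii).

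*Upper bound in (iii).* Let $2<\rho<2/(1-\gamma)$. Suppose that $|x-\nu/q|<q^{-\rho}$ for only finitely many pairs $(q,\nu)\in\mathbb N\times\mathbb Z^2$. Then $q_n^{-2}=O(\delta^{2/\rho})$ for large $n$, and (12) holds because $(1+\gamma)/2+1/\rho>1$.

So every point of $\mathbf D_\gamma$ lies in infinitely many of the balls of radius $q^{-\rho}$ about the points $\nu/q$. There are $O(q^2)$ such balls for each $q$, and $\sum q^{2-\rho d}$ converges when $d>3/\rho$. Thus $\dim\mathbf D_\gamma\le3/\rho$, as in (Jarník 1931). Now let $\rho$ increase to $2/(1-\gamma)$.

*Lower bound in (iii).* Fix $\rho>2/(1-\gamma)$, a closed square $B\subset(0,1)^2$ that omits $(\frac12,\frac12)$, and a small $\epsilon>0$. Let $\|\cdot\|$ denote distance to the nearest integer. For a rational $x_0\in B$ with denominator $q$, put $\theta=qa_0b_0$. Call $x_0$ **good** if $\|2\theta\|\ge q^{-\epsilon}$.

Given $a_0=l/q$, at most $2q^{1-\epsilon}+\gcd(2l,q)$ values of $b_0$ violate this condition. So $O(q^{2-\epsilon})$ points of denominator $q$ are not good. By Dirichlet's theorem, every non-rational $x$ is within $q^{-3/2}$ of infinitely many rational points, where $q$ is the denominator of the point. By the Borel–Cantelli lemma, for almost every $x\in B$, all but finitely many of these points are good.

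Take a good $x_0$ with $q$ large, and put $N=\lceil q^{2\rho}\rceil$. Choose $x_N$ with $\nabla h(x_N,t_N)=g_0$, so that $|x_N-x_0|=O(t_N)$. The **trap** of $x_0$ is the open ball of radius $q^{-\rho}$ about $x_N$.

Let $x$ lie in the trap, and let $N\le n\le N+N/\log N$. Any other rational point of denominator at most $q$ is at least $q^{-2}$ from $x_0$. Since $\rho>2$, the point $x_0$ is the one used in (10). Since $|t_n-t_N|=o(N^{-1/2})$, the offset $\omega^+$ is bounded. Then $|\omega^-|\ge c\sqrt{\log N}$, by (11).

Put $\phi_n=q(\tau^+-\omega_1^+\omega_2^+)$, where $\tau^+=n(h(x,t_n)-g_0\cdot x)$. In one step, $\tau^+$ changes by $-a_0b_0+O(t_N)$ and $\omega^+$ changes by $O(t_N)$. Hence
$$\phi_{n+1}=\phi_n-\theta+O(qt_N).$$
Use (3) for the upper threshold and (2) for the lower one. Then (10) yields
$$|P_{n+1}-P_n|\ge cN^{-(1+\gamma)/2}q^{-2}\big\{|\Lambda(\phi_{n+1})-\Lambda(\phi_n)|-O(q^{-c_2})\big\},\tag{13}$$
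where $c_2>0$ does not depend on $\epsilon$. We require $\epsilon<\min\{\frac12,\,c_2,\,\rho(1-\gamma)-2\}$.

As $x_0$ is good, some positive integer $j\le q^\epsilon$ satisfies $\|2j\theta\|\ge\frac14$. The phases $\phi_n,\phi_{n+j},\phi_{n+2j}$ are then pairwise at least $\frac18-o(1)$ apart modulo 1. Now $\Lambda'(\phi)=-2\pi\log|2\sin\pi\phi|$, so $\Lambda$ has just one increasing and one decreasing arc, and takes no value three times on the circle. By compactness, its oscillation over these three phases is at least an absolute positive constant.

Summing (13) over consecutive blocks of $2j$ steps therefore gives
$$r(M_\gamma,p)\ \ge\ c\,\frac{N}{q^\epsilon\log N}\,N^{-(1+\gamma)/2}q^{-2}\ \ge\ \frac{c\,q^{\rho(1-\gamma)-2-\epsilon}}{\log q}.$$
The right side tends to infinity with $q$. So every point that lies in infinitely many traps belongs to $\mathbf D_\gamma$.

The traps with denominators beyond any given bound have a union that is open and dense in $B$. Hence $\mathbf D_\gamma$ is comeagre in every such $B$, and so in $(0,1)^2$.

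Finally, let $0<d<3/\rho$. For large $q$, the trap enlarged to radius $q^{-\rho d/2}$ contains the ball of radius $q^{-3/2}$ about $x_0$. So almost every point of $B$ lies in infinitely many enlarged traps, and mass transference gives $\dim\mathbf D_\gamma\ge d$. Let $d$ increase to $3/\rho$, and let $\rho$ decrease to $2/(1-\gamma)$. ⊣

## 7 Retracting a True Arrow

With two variables, only adjacency is at stake. The results carry over to orientation.

Take at least three binary variables. Let $\mathcal G$ be a DAG in which $X$ and $Z$ are non-adjacent, both are parents of every other variable (including $Y$), and all other pairs are adjacent. Then $X\to Y$ is essential, and the only independence constraint is that $X$ is independent of $Z$.

Call each of the following a **$\gamma$-method**:

- SGS, PC (Spirtes et al. 2000) or CPC (Ramsey et al. 2006) with $G^2$ tests, whose critical values are $\gamma\log n$ for unconditional tests and $o(n)$ otherwise;
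- maximum likelihood with penalty $\frac\gamma2\log n$ per parameter, by exhaustive search or by GES (Chickering 2002), with ties going to the sparser pattern.

**Proposition 4.** *Let $M$ be a $\gamma$-method, and let $p$ be positive and faithful to $\mathcal G$. Then $r(M,p)=\infty$ if and only if the biases of $(X,Z)$ lie in $\mathbf D_\gamma$. In that case, the true answer $X\to Y$ is itself retracted by an infinite amount. For every $\gamma>0$, the total $r(M,\cdot)$ is unbounded over positive faithful distributions.*

**Proof:** We claim that for large $n$, and all empirical tables in a fixed neighborhood of $p$, the method returns the complete pattern if $M_\gamma$ finds an edge between $X$ and $Z$, and the pattern of $\mathcal G$ otherwise.

For the test-based methods, every other test rejects on that neighborhood, so the claim is immediate. For the score-based methods, these two patterns are the only ones that contain $p$, and every other pattern loses an amount of order $n$ in log-likelihood. The two differ by one parameter, and by $n$ times the empirical mutual information of $X$ and $Z$. That settles exhaustive search.

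For GES, every pattern that does not contain $p$ admits an edge addition that gains an amount of order $n$. This is the step by which Chickering (2002) proves the forward phase correct. So the forward phase stops at one of the two patterns, and stops at $\mathcal G$ only if $\mathcal G$ scores at least as well. The backward phase then ends at the better of the two.

Samples leave the neighborhood with exponentially small chance, uniformly over distributions near $p$. So near $p$, the partial sums of $r(M,\cdot)$ differ by a bounded amount from those of $M_\gamma$ on the $(X,Z)$ margin. The first assertion follows. A bounded sequence with infinite variation has infinite total decrease, which gives the second.

For the third, the proof of Theorem 2 supplies distributions of $(X,Z)$ that converge to a positive product distribution and on which $r(M_\gamma,\cdot)$ is unbounded. Extend them by one positive conditional distribution for the other variables, chosen so that the limit is faithful to $\mathcal G$. A generic choice works, since each unwanted constraint is a proper algebraic condition on that conditional distribution. Near the limit, the extensions are faithful to $\mathcal G$ or to a complete DAG, and the preceding comparison applies. ⊣

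## 8 What Does the Total Measure?

For Gaussian networks, Theorem 1 supplies a premise that the comparison of algorithms by retractions needed: every tame method receives a finite score. For discrete networks, a method can have any two of consistency, tameness and a finite worst-case total, but never all three. The worst-case total gives PC, CPC and GES the same infinite score. It ranks them all below the method of Proposition 1, which at times ignores fifteen sixteenths of its data.

The infinite totals are sums of tiny oscillations, rather than of the dramatic reversals in the causal flipping theorem. For BIC on fair coins, each step has size $O(1/n)$, so a simulation at a few widely spaced sample sizes would not reveal them. If the purpose of the total is to count reversals, it must be amended for discrete data, for instance by summing only over widely spaced sample sizes. As defined, it also responds to how closely the probabilities of the causes can be approximated by fractions.

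Our analysis concerns constraints with one degree of freedom. Beyond two binary variables, Theorem 2 uses distributions with empty cells, and Proposition 4 removes that feature only for the listed algorithms on binary data. We leave open the corresponding classification for strictly positive tables with more categories, where the acceptance region is a thin tube rather than a slab.
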